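# Reducing Average-Reward Reinforcement Learning to Bandits: From Black-Box Learners to Minimax Regret in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an arbitrary adversarial bandit algorithm be turned into a reinforcement learning algorithm with the same regret exponent? We show that it can, along a single trajectory, with no resets, no mixing assumption, and transitions chosen by an unobserved adaptive opponent. With $S$ states, a high-probability bandit regret bound $R_0(n)$ becomes an average-reward regret bound $\widetilde O(HS^2R_0(T/S^2))$, measured against the best gain guaranteed by a bias function of span $H$. The action set is arbitrary, and the overhead $S^2$ is optimal up to logarithms. For $A$ actions we determine the whole trade-off among spans. An algorithm with regret $R$ against span one must pay about $T\min\{S^2AH/R,\,H\sqrt{SA/R},\,1\}$ against span $H$, and one algorithm attains this curve for all $H$ at once. In particular, the minimax regret for a known span is $\widetilde\Theta(\min\{S\sqrt{AHT},(SAH^2T^2)^{1/3},T\})$.

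## 1 Introduction

Bandit theory supplies algorithms for many one-step decision problems, including those with contexts, linear structure or a continuum of actions. When actions also move a state, these algorithms are usually redesigned case by case. A modular alternative is to place one bandit learner at each state and pay it the reward plus the change in a value estimate.

The difficulty is that the value estimate must itself be learned, and revising it invalidates what the local learners have seen. Existing reductions control this effect through known dynamics, a simulator, fast mixing, or episodes (Even-Dar et al., 2009; Cheng et al., 2020; Kash et al., 2024; Jin et al., 2024). None of these is available in a general continuing game. Even for finite games with bounded diameter and an observed opponent, the best frequentist regret bound we know of is of order $T^{2/3}$ (Wei et al., 2017).

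We give a reduction that needs none of these assumptions and never looks inside the bandit algorithm. To our knowledge, it is the first that preserves the regret exponent in this setting.

### 1.1 Our contribution

Let $\mathrm{Reg}_H(T)$ be the regret against the best average reward certified by a bias function of span at most $H$ (Section 2).

- **A black-box reduction with optimal overhead.** A bandit algorithm with high-probability regret $R_0(n)$ against adaptive adversaries yields
$$\mathrm{Reg}_H(T)=\widetilde O\big(HS^2R_0(\lceil T/S^2\rceil)\big).$$
This covers contextual, linear and Lipschitz action models. The main tool is a search over value vectors that restarts local learners only $\widetilde O(S^2)$ times.

- **The trade-off among spans.** With $A$ actions and any budget $R$, one algorithm satisfies
$$\mathrm{Reg}_H(T)\le\widetilde O(R)+O\Big(T\min\Big\{\frac{S^2AH}{R},\,H\sqrt{\frac{SA}{R}}\Big\}\Big)\quad\text{for all }H\ge1.$$
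We prove a matching lower bound. It shows that not knowing the span costs a factor $\sqrt H$.

- **Undiscounted games with an unobserved opponent.** Optimizing $R$ gives the minimax rate, which changes from $T^{2/3}$ to $\sqrt T$ near $T=S^4A/H$. In games of diameter $D$ the regret is $\widetilde O(S\sqrt{ADT})$, however many actions the opponent has.

These results are statistical. The rate-preserving search takes time exponential in $S$. A second search, which attains the $T^{2/3}$ branch, takes polynomial time.

### 1.2 Related work

**Reductions to online learning.** Even-Dar et al. (2009) place an experts algorithm at each state of a known, mixing Markov decision process (MDP). Cheng et al. (2020) work with a generative model. Kash et al. (2024) allow unknown discounted MDPs, but require ergodicity, fast mixing and slowly changing bandit learners. V-learning (Jin et al., 2024) is episodic and needs a weighted regret guarantee.

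**Unobserved opponents.** For episodic games with finitely many actions, Tian et al. (2021) obtain $K^{2/3}$ regret against the Nash value over $K$ episodes. They also show that competing with the best policy in hindsight is exponentially hard. Appel and Kosoy (2025) obtain $\sqrt K$ against the turn-based value. Liu et al. (2026a) introduce the stronger empirical Nash value, and Liu et al. (2026b) reach $\sqrt K$ for it. Our benchmark is its average-reward counterpart. Dong et al. (2022) study continuing non-Markov environments under a different benchmark.

**Techniques.** Several ingredients have precedents.

- Lowering a value by a fixed step after a failed test follows delayed Q-learning (Strehl et al., 2006).
- Jiao et al. (2026) freeze the target between updates in average-reward Q-learning and bound the noise by its span, as we do.
- Discarding candidates according to where they deviate most from a query is the idea behind the fixed-point algorithm of Chen et al. (2024).
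- We keep that search balanced with Hungarian price updates (Kuhn, 1955) and an amortization in the spirit of list labeling (Itai et al., 1981).

| Work | Regret, up to logarithms | Opponent | Condition |
|---|---|---|---|
| Wei et al. (2017) | $D^3S^5AA'+DS\sqrt{AA'T}$ | observed | irreducible |
| Wei et al. (2017) | $(DS^2AA'T^2)^{1/3}$ | observed | diameter $D$ |
| Jafarnia-Jahromi et al. (2024) | $HS\sqrt{AA'T}$, Bayesian | observed | finite diameter, span $H$ |
| Theorems 2 and 3 (tight) | $\min\{S\sqrt{AHT},(SAH^2T^2)^{1/3},T\}$ | unobserved | span $H$ |

*Table 1. Learning in finite average-reward games. The opponent has $A'$ actions. In a game of diameter $D$ one may take $H=D$.*

**Notation.** We write $\|h\|_{\mathsf{sp}}=\max_sh(s)-\min_sh(s)$, and $\Delta(\mathcal A)$ for the distributions on $\mathcal A$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(SAT/\delta)$, with $A$ omitted for general action sets. Throughout, $S\ge2$ and $H\ge1$.

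## 2 Problem Formulation

### 2.1 Continuing environments

The state set $\mathcal S$ has $S$ elements, and the action set $\mathcal A$ is arbitrary. At time $t=1,\dots,T$ the system is in state $s_t$. The environment chooses a context $x_t$ and a kernel $P_t$ from $\mathcal A$ to $[0,1]\times\mathcal S$, as a possibly random function of the past. The pair $(x_t,P_t)$ belongs to a known class $\mathcal P$, which may be unrestricted. The learner sees $(s_t,x_t)$, chooses $a_t$, and observes $(r_t,s_{t+1})\sim P_t(\cdot\mid a_t)$.

**Certificates and regret.** Let $\Pi$ be a class of rules mapping contexts to $\Delta(\mathcal A)$. Write $\mathbb E_{t,\pi}$ for expectation over $a\sim\pi(x_t)$ and $(r,s')\sim P_t(\cdot\mid a)$. A vector $h\in\mathbb R^{\mathcal S}$ *certifies* $\lambda\in[0,1]$ if there are rules $(\pi_s)_{s\in\mathcal S}$ in $\Pi$ with
$$\lambda+h(s_t)\le\mathbb E_{t,\pi_{s_t}}[r+h(s')]\qquad\text{for all }t\le T.\tag{1}$$
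Let $J_H^\star$ be the supremum of the values certified by vectors of span at most $H$, and define
$$\mathrm{Reg}_H(T)=TJ_H^\star-\sum_{t=1}^Tr_t.$$
The certificate is chosen in hindsight, so the definition assumes nothing about the environment. The benchmark $J^\star_H$ is nondecreasing in $H$.

When $\mathcal A$ is finite and there are no contexts, we take $\Pi=\Delta(\mathcal A)$. In a weakly communicating MDP with optimal bias $h^\star$, the Bellman equation shows that $J_H^\star$ is at least the optimal gain once $H\ge\|h^\star\|_{\mathsf{sp}}$.

### 2.2 Stochastic games

In a finite zero-sum stochastic game, the opponent's simultaneous move selects $P_t$. Let $V_\gamma$ be the unnormalized discounted value. The limit $v=\lim_{\gamma\to1}(1-\gamma)V_\gamma$ exists (Bewley and Kohlberg, 1976). The game has *diameter* at most $D$ if, against every stationary opponent, the learner can travel between any two states in expected time at most $D$.

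**Proposition 1.** *Against any opponent, $J_H^\star\ge(1-\gamma)\min_sV_\gamma(s)$ whenever $H\ge\|V_\gamma\|_{\mathsf{sp}}$, and in particular for $H=1/(1-\gamma)$. If the diameter is at most $D$, then $v$ is constant and $J_D^\star\ge v$.*

The proof is in Appendix A.

## 3 A Black-Box Reduction to Bandits

### 3.1 Base learners

An *$H$-stream* is the following bandit problem. In round $i$, an adaptive adversary chooses $(x_i,P_i)\in\mathcal P$ and $w_i\in[-3H,3H-1]^{\mathcal S}$. The learner sees $x_i$, chooses $a_i$, and receives the payoff $y_i=r_i+w_i(s_i')$, where $(r_i,s_i')\sim P_i(\cdot\mid a_i)$.

**Definition 1.** Let $\varepsilon>0$, $0\le\beta\le1/(16H)$ and $b\ge0$. An algorithm is an *$(H,\varepsilon,\beta,b)$-learner* if, on every $H$-stream, with probability at least $1-\delta/T$, the following holds for all $n\le T$:
$$\Big(\exists\pi\in\Pi\ \ \forall i\le n:\ \mathbb E_{i,\pi}[y-\beta y^2]\ge0\Big)\ \Longrightarrow\ \sum_{i\le n}(y_i+\beta y_i^2+\varepsilon)\ge-b.$$

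For $\beta=0$, this follows from an ordinary regret bound $\varepsilon n+b$. Positive $\beta$ lets the reduction benefit from variance-sensitive learners.

### 3.2 Algorithm

The inner routine tries to earn a target $\lambda\in[0,1]$ per step. A *scheduler* maintains a vector $V$ and decides when to *restart* a state, that is, to install a fresh copy of the base learner there. The lifetime of one copy is a *run*. Each run has a balance, initially zero.

> **Algorithm 1: an attempt with target $\lambda$**
> 1. Initialize the scheduler, which opens a run at every state.
> 2. At time $t$, let the copy at $s_t$ choose $a_t$, and pay it $y_t=r_t-\lambda+V(s_{t+1})-V(s_t)$.
> 3. Add $y_t+\beta y_t^2+\varepsilon$ to that run's balance.
> 4. If the balance is below $-b$, report an *alarm* at $s_t$. The scheduler either halts the attempt, or updates $V$ and restarts some states.
> 5. Unless halted, return to step 2.

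Let $G=\lceil2H/\varepsilon\rceil$. The *candidates* are the vectors in $\mathcal F=\{0,2H/G,\dots,2H\}^{\mathcal S}$. A state $s$ is a *peak* of $f$ if it maximizes $f-V$, or equivalently
$$V(s')-V(s)\ge f(s')-f(s)\qquad\text{for all }s'.\tag{2}$$
At a peak, $V$ pays the learner at least as much as $f$ would. An alarm there is therefore evidence against $f$. We use two schedulers.

- **Descent.** Start from $V\equiv2H$. On an alarm at $s$, halt if $V(s)=0$. Otherwise lower $V(s)$ by $2H/G$ and restart $s$.

- **Halving.** Let $k_0=\lceil\log_2S\rceil$. The scheduler works in phases, and initially all candidates survive. A phase with $q$ survivors begins by setting $V\equiv2H$, restarting all states, and creating $2Sk_0$ tokens for each survivor. Every token is kept on a peak of its candidate. On an alarm at $s$, delete the tokens on $s$, and then proceed as follows.
  - If at least half of the phase's tokens are gone, discard every candidate that has lost a token. Begin a new phase, or halt if no candidate survives.
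  - Otherwise set $X_0=\{s\}$. For $j=1,2,\dots$, call $\mathrm{Fill}(jq)$ and let $X_j$ be the set of states holding exactly $jq$ tokens. Stop at the first $j$ with $|X_j|\le2|X_{j-1}|$, and restart the states in $X_j$.

The procedure $\mathrm{Fill}(\ell)$, given in Appendix B, lowers $V$ at states with few tokens until every state has attracted at least $\ell$ tokens.

**Lemma 1.** *For every sequence of alarms, both schedulers have the following properties.*

*(a) $V\in[0,2H]^{\mathcal S}$ always. The entry $V(s)$ is constant during each run at $s$, and an alarm ends its run.*

*(b) Descent opens at most $S(G+1)$ runs. Halving opens at most $34S^2k_0^2\log_2(G+1)$ runs.*

*(c) If the scheduler halts, then for every $f\in\mathcal F$ some run ended in an alarm at a state that was a peak of $f$ throughout that run.*

Let $N$ be the smaller bound in (b), and use the corresponding scheduler.

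The outer routine searches for the target. It takes a finite list of $(H_j,\varepsilon_j,\beta_j,b_j)$-learners, with run bounds $N_j$. Set
$$\zeta_j=2\varepsilon_j+20\beta_jH_j,\qquad B=\Big\lceil\sum_jN_j(2b_j+9H_j)\Big\rceil.$$

> **Algorithm 2: searching for the target**
>
> Set $U=\alpha=1$, and repeat the following *epoch* until time $T$.
> 1. For each $j$ in turn, let $\lambda_j=\max\{U-\alpha,0\}+\zeta_j$. If $\lambda_j\le1$, run Algorithm 1 with learner $j$ and target $\lambda_j$ until it halts. Cut the epoch off after $B/\alpha$ steps in total.
> 2. If the list was exhausted, set $(U,\alpha)\leftarrow(U-\alpha,2\alpha)$. If now $U\le0$, act arbitrarily until time $T$.
> 3. If the list was not exhausted, set $\alpha\leftarrow\alpha/2$.

### 3.3 Analysis: regret of the reduction

**Theorem 1.** *In every environment, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_{H_j}(T)\le(3\varepsilon_j+38\beta_jH_j)T+15B\log_2(2T)\qquad\text{for all }j.$$

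The proof is in Appendix C.

**Corollary 1.** *Let $n=\lceil T/S^2\rceil$. Suppose that on every $H$-stream, with payoffs rescaled affinely to $[0,1]$, an algorithm satisfies*
$$\max_{k\le n}\ \sup_{\pi\in\Pi}\ \sum_{i\le k}(\mathbb E_{i,\pi}[y]-y_i)\le R_0(n)$$
*with probability at least $1-\delta/T^2$, where $R_0(n)\ge1$. Then the reduction achieves, with probability at least $1-\delta$,*
$$\mathrm{Reg}_H(T)=O\big(HS^2R_0(n)\log^2S\,\log^2(2T)\big).$$

*Proof.* Reinitializing the algorithm every $n$ rounds gives an $(H,\,6HR_0(n)/n,\,0,\,6HR_0(n))$-learner with $G\le T$. Apply Theorem 1 to this single learner. ∎

**Corollary 2.** *For $T\ge S^2$, the following bounds on $\mathrm{Reg}_H(T)$ are achievable with probability at least $1-\delta$.*

*(i) $\widetilde O(HS\sqrt{dT\log(2|\Pi_0|)})$, if $\Pi$ consists of the mixtures of a finite class $\Pi_0$, and the mean reward and next-state law of each rule are linear in $d$ features revealed by the context. Arbitrary contexts with $A$ actions give $d=A$.*

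*(ii) $\widetilde O(HSd\sqrt T)$, if $\mathcal A\subset\mathbb R^d$ is compact, $\Pi=\Delta(\mathcal A)$, and the mean reward and next-state law are affine in the action.*

*(iii) $\widetilde O(HS^{2/(d+2)}T^{(d+1)/(d+2)})$, if $\mathcal A=[0,1]^d$ with the sup norm, $\Pi=\Delta(\mathcal A)$, and the mean reward and next-state law (in total variation) are 1-Lipschitz in the action.*

In each case the unknown coefficients or functions may change at every step. The proof is in Appendix D.1.

## 4 Minimax Regret with Finitely Many Actions

In this section there are $A\ge2$ actions and no contexts, and the kernels are unrestricted.

### 4.1 Algorithm

The base learner is log-barrier mirror descent (see Wei and Luo, 2018). We add a bonus that offsets the largest importance weight seen so far, following ideas of Foster et al. (2020) and Lee et al. (2020).

Let $\iota=\log(AT(T+A+1)/\delta)$ and $\eta=1/(12\iota)$, and let $p_1$ be uniform. In round $i$, draw $a_i\sim p_i$. Set $z_i=\beta y_i$ and $\rho_i(a)=\max_{k\le i}1/p_k(a)$, with $\rho_0=0$. Update by
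$$g_i(a)=\frac{z_i\mathbf 1\{a_i=a\}}{p_i(a)}+3\iota\big(\rho_i(a)-\rho_{i-1}(a)\big),\qquad\frac1{p_{i+1}(a)}=\frac1{p_i(a)}-\eta g_i(a)+\nu_i,\tag{3}$$
where $\nu_i$ is the scalar that makes $p_{i+1}$ a probability vector.

Given a budget $R\in[1,T]$, let $L=\max\{R/(S^2A),\sqrt{R/(SA)}\}$. Run Algorithm 2 with one learner for each $j\ge0$ such that $2^j\le L/16$, using
$$H_j=2^j,\qquad\varepsilon_j=H_j/L,\qquad\beta_j=1/L,\qquad b_j=18AL\iota\log(5AT).\tag{4}$$

### 4.2 Analysis: upper bound

**Theorem 2.** *In every environment, with probability at least $1-\delta$, this algorithm satisfies*
$$\mathrm{Reg}_H(T)\le\widetilde O(R)+82\,T\min\Big\{\frac{S^2AH}{R},\,H\sqrt{\frac{SA}{R}}\Big\}\qquad\text{for all }H\ge1.$$

The proof is in Appendix D.2.

**Known span.** Taking $R$ equal to
$$\mathfrak R=\min\{S\sqrt{AHT},\ (SAH^2T^2)^{1/3},\ T\}$$
gives regret $\widetilde O(\mathfrak R)$. By Proposition 1, the regret against the value of a game of known diameter $D$ is $\widetilde O(S\sqrt{ADT})$.

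**Arbitrary games.** Taking $R=\min\{S\sqrt{AT},T\}$ gives $\widetilde O(HS\sqrt{AT})$ for all $H$ without prior knowledge. Apply Proposition 1 with $1-\gamma=T^{-1/4}$. In every finite stochastic game, the average reward is then at least $\min_sv(s)-o(1)$ with high probability.

### 4.3 Analysis: lower bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S\ge288$, $A\ge3$, $H\ge8$ and $R\ge SAH$. If an algorithm has $\mathbb E\,\mathrm{Reg}_1(T)\le R$ in every environment with $S$ states and $A$ actions, then in some such environment*
$$\mathbb E\,\mathrm{Reg}_H(T)\ge\frac{cT}{\log^3S}\min\Big\{\frac{S^2AH}{R},\,H\sqrt{\frac{SA}{R}},\,1\Big\}-4R.$$

The proof, in Appendix E, uses only finite stochastic games.

**Corollary 3.** *Let $S,A,H$ be as in Theorem 3, and let $T\ge CSAH\log^6S$ for a large absolute constant $C$. Then the minimax value of $\mathbb E\,\mathrm{Reg}_H(T)$ is $\widetilde\Theta(\mathfrak R)$.*

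*Proof.* Theorem 2 with $\delta=1/T$ gives the upper bound. For the lower bound, let $R$ be the larger of $SAH$ and the algorithm's worst-case $\mathbb E\,\mathrm{Reg}_H(T)$. Since $\mathrm{Reg}_1\le\mathrm{Reg}_H$, Theorem 3 applies, and solving for $R$ gives $R=\Omega(\mathfrak R/\log^3S)$. This exceeds $SAH$ because $\mathfrak R\ge\sqrt{SAHT}$. Hence $R$ is the worst-case regret. ∎

**The overhead is optimal.** Suppose Corollary 1 held with $S^{2-\omega}$ in place of $S^2$, for some $\omega>0$. Then $R_0(n)=\widetilde O(\sqrt{An})$ would contradict Corollary 3 at $H=8$ and $T=S^5A$.

**The price of an unknown span.** Suppose $T\ge S^2A\max\{S^2,H^2\}$ and $H$ exceeds a suitable polylogarithm. By Theorem 3, any algorithm with regret $\widetilde O(S\sqrt{AT})$ against span one has worst-case regret $\widetilde\Omega(HS\sqrt{AT})$ against span $H$. In weakly communicating MDPs, by contrast, the optimal leading term is attainable without knowing the span (Boone and Zhang, 2024).

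## 5 Conclusion

Up to logarithms and the span, continuing control over $S$ states is no harder than $S^2$ adversarial bandit problems, and this count cannot be lowered. With finitely many actions, the same reduction attains the optimal trade-off among spans. We do not know whether a polynomial-time scheduler can satisfy Lemma 1 with $\mathrm{poly}(S,\log G)$ runs.

## References

- Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A. and Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. *COLT*.
- Bewley, T. and Kohlberg, E. (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.*
- Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
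- Chen, X., Li, Y. and Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. *STOC*.
- Cheng, C.-A., Tachet des Combes, R., Boots, B. and Gordon, G. (2020). A reduction from reinforcement learning to no-regret online learning. *AISTATS*.
- Dong, S., Van Roy, B. and Zhou, Z. (2022). Simple agent, complex environment: Efficient reinforcement learning with agent states. *JMLR*.
- Even-Dar, E., Kakade, S. and Mansour, Y. (2009). Online Markov decision processes. *Math. Oper. Res.*
- Foster, D., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Itai, A., Konheim, A. and Rodeh, M. (1981). A sparse table implementation of priority queues. *ICALP*.
- Jafarnia-Jahromi, M., Jain, R. and Nayyar, A. (2024). A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. *AISTATS*.
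- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jiao, Y., Woo, J., Li, G., Joshi, G. and Chi, Y. (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642.
- Jin, C., Liu, Q., Wang, Y. and Yu, T. (2024). V-learning: A simple, efficient, decentralized algorithm for multiagent reinforcement learning. *Math. Oper. Res.*
- Kash, I., Reyzin, L. and Yu, Z. (2024). Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. *ALT*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kuhn, H. (1955). The Hungarian method for the assignment problem. *Naval Res. Logist. Quart.*
- Lee, C.-W., Luo, H., Wei, C.-Y. and Zhang, M. (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
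- Liu, J., Luo, H., Zhang, Z. and Ratliff, L. (2026a). Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.
- Liu, J., Luo, H., Ratliff, L. and Zhang, Z. (2026b). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
- Shapley, L. (1953). Stochastic games. *PNAS*.
- Strehl, A., Li, L., Wiewiora, E., Langford, J. and Littman, M. (2006). PAC model-free reinforcement learning. *ICML*.
- Tian, Y., Wang, Y., Yu, T. and Sra, S. (2021). Online learning in unknown Markov games. *ICML*.
- Wei, C.-Y., Hong, Y.-T. and Lu, C.-J. (2017). Online reinforcement learning in stochastic games. *NeurIPS*.
- Wei, C.-Y. and Luo, H. (2018). More adaptive algorithms for adversarial bandits. *COLT*.
- Zimmert, J. and Lattimore, T. (2022). Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.

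## A Preliminaries

**Standard facts.** We use $e^u\le1+u+u^2$ for $|u|\le1$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.

**Proof of Proposition 1.** Both players have optimal stationary strategies in the discounted game (Shapley, 1953). Under the learner's, for every move of the opponent,
$$V_\gamma(s)\le\mathbb E[r+\gamma V_\gamma(s')]\le\mathbb E[r+V_\gamma(s')]-(1-\gamma)\min_xV_\gamma(x).$$
This is (1) with $h=V_\gamma$. Also $0\le V_\gamma\le1/(1-\gamma)$, which proves the first claim.

Next, $V_\gamma$ is the optimal value of the MDP obtained by fixing the opponent's optimal stationary strategy. Let $\tau$ be a travel time from $s$ to $x$ in that MDP with $\mathbb E\tau\le D$. Then
$$V_\gamma(s)\ge\mathbb E[\gamma^\tau]V_\gamma(x)\ge(1-(1-\gamma)D)V_\gamma(x)\ge V_\gamma(x)-D.$$
Thus $\|V_\gamma\|_{\mathsf{sp}}\le D$ for all $\gamma$. Letting $\gamma\to1$ proves the second claim. ∎

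## B Analysis of the schedulers (Lemma 1)

### B.1 Analysis for the descent scheduler

Parts (a) and (b) are immediate. For (c), fix $f$ and consider the first alarm at a state $s$ with $V(s)=f(s)$. Such an alarm exists, because the state that causes the halt has raised an alarm at every grid value. Until then $V\ge f$, so $s$ is a peak of $f$ throughout that run.

### B.2 Analysis for the halving scheduler

Fix a phase with $q$ survivors and put $m=k_0q$. The phase starts with $2Sm$ tokens. Fill is called only while more than $Sm$ remain, so during every call some state holds more than $m$ tokens.

**Step 1: the procedure Fill.** Let $\ell\le m$. While some state holds fewer than $\ell$ tokens, fix such a state $s$ and give it one more token as follows. Draw an arc $x\to x'$ whenever $x'$ is a peak for some token lying on $x$. Let $Y$ be the set of states with a path to $s$, including $s$.

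- If some state in $Y$ holds more than $\ell$ tokens, take a simple path from it to $s$. Along each arc, move one token that defines the arc.
- Otherwise, lower $V$ uniformly on $Y$ by the least amount that creates an arc entering $Y$. Recompute $Y$ and repeat.

In the second case there is a token outside $Y$, and no such token has a peak in $Y$. The amount is therefore finite and positive. All tokens remain on peaks and arcs inside $Y$ persist, so $Y$ grows strictly. Hence Fill terminates, and it has two properties.

- **(F1)** Token counts change only by unit transfers from a state with more than $\ell$ tokens to a state with fewer than $\ell$.
- **(F2)** $V$ is lowered only at states with at most $\ell$ tokens. Every such state ends the call with exactly $\ell$.

**Step 2: proof of (a).** If the loop over $j$ does not stop at $j$, then $|X_j|>2^j$. It therefore stops by $j=k_0$, so all levels are at most $m$.

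By (F1), $X_0\subseteq X_1\subseteq\cdots$. By (F2), every state whose value was lowered lies in the final $X_j$. All these states, and the alarmed state, are restarted.

A state $s$ holding more than $m$ tokens has held more than $m$ throughout the phase, by (F1). Hence $V(s)=2H$. Applying (2) to one of its tokens gives $V(x)\ge2H+f(x)-f(s)\ge0$ for every $x$.

**Step 3: counting restarts.** Give a state with $n$ tokens the energy $\sum_{i=1}^n\min\{i,m+1\}$. The total energy starts at no more than
$$2Sm(m+1)\le4Sk_0^2q^2.$$
Deletions do not increase it. In $\mathrm{Fill}(\ell)$, a transfer to a state with $n<\ell$ tokens lowers it by at least $(\ell+1)-(n+1)=\ell-n$.

In the last call after an alarm, each state of $X_{j-1}$ rises from $(j-1)q$ to $jq$ tokens. The energy therefore falls by at least
$$|X_{j-1}|(1+\dots+q)\ge|X_j|q^2/4.$$
So alarms cause at most $16Sk_0^2$ restarts within the phase, in addition to the $S$ at its start.

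When a phase ends, at least half of its candidates have lost a token. There are thus at most $1+\log_2|\mathcal F|\le2S\log_2(G+1)$ phases, which proves (b).

**Step 4: proof of (c).** At the halt, every $f$ has had a token deleted by an alarm at some state $s$, which was then a peak of $f$. During that run, $V(s)$ was constant and the other entries of $V$ did not increase. Hence (2) also held at all earlier times of the run. ∎

## C Analysis of the reduction (Theorem 1)

At most $T$ copies of base learners ever act. By Lemma 1(a), each faces an $H$-stream for its own $H$, with $w=V-V(s_t)-\lambda$. The environment, the scheduler and the other copies together form its adaptive adversary. Index the copies by order of first use and take a union bound. With probability at least $1-\delta$, the implication in Definition 1 holds for all of them. The rest of the proof is deterministic on this event.

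Steps 1 and 2 concern a single attempt, so we drop the index $j$. The quadratic terms in them play the role of the usual total-variance argument.

**Step 1: an attempt nearly earns its target.** We claim that over the first $n$ steps of any attempt,
$$\sum_t(\lambda-r_t)\le N(2b+9H)+\zeta n.\tag{5}$$
Let $V_t$ be the vector in force at time $t$, and define
$$\xi_t=V_t(s_{t+1})-V_t(s_t),\qquad\varphi(u)=u+4\beta u^2,\qquad c_t=1+8\beta V_t(s_t).$$
Then $1\le c_t\le1+16\beta H\le2$, and
$$\varphi(V_t(s_{t+1}))-\varphi(V_t(s_t))=c_t\xi_t+4\beta\xi_t^2.$$
Since $y_t^2\le2+2\xi_t^2$,
$$c_t(y_t+\beta y_t^2+\varepsilon)\le r_t-\lambda+16\beta H+c_t\xi_t+4\beta\xi_t^2+4\beta+2\varepsilon.$$
Rearranging gives
$$\lambda-r_t\le-c_t(y_t+\beta y_t^2+\varepsilon)+\varphi(V_t(s_{t+1}))-\varphi(V_t(s_t))+\zeta.$$

The weight $c_t$ is constant over the steps of a run, and a balance never falls below $-b-3H$. So the first term sums to at most $2N(b+3H)$.

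Every update of $V$ opens a run, so time splits into at most $N$ intervals on which $V_t$ is constant. On each interval the $\varphi$ terms telescope to at most $\varphi(2H)\le3H$. This proves (5).

**Step 2: only high targets cause a halt.** We claim that an attempt that halts has
$$\lambda\ge J_H^\star-\varepsilon-18\beta H.\tag{6}$$
Suppose not. Then some $h\in[0,H]^{\mathcal S}$, with rules $(\pi_s)$, certifies a value $\lambda^\star\ge\lambda+\varepsilon+18\beta H$. In particular $\lambda+\varepsilon\in[0,1]$.

Let $\bar f=h+8\beta h^2\in[0,2H]^{\mathcal S}$, and round it down to $f\in\mathcal F$. By Lemma 1(c), some run ended in an alarm at a state $s$ that was a peak of $f$ throughout. Fix a step $t$ of this run. By (2), every possible outcome $(r,s')$ has payoff
$$y\ge y':=r-\lambda-\varepsilon+\bar f(s')-\bar f(s).$$
With $\xi=h(s')-h(s)$, we have
$$\bar f(s')-\bar f(s)=(1+16\beta h(s))\xi+8\beta\xi^2,\qquad|\bar f(s')-\bar f(s)|\le2|\xi|.$$
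Write $\mathbb E$ for $\mathbb E_{t,\pi_s}$. The certificate gives $\mathbb E[r+\xi]\ge\lambda^\star$, and hence $\mathbb E\xi\ge-1$. Therefore
$$\mathbb Ey'\ge\lambda^\star-\lambda-\varepsilon-16\beta H+8\beta\,\mathbb E\xi^2\ge\beta(2+8\,\mathbb E\xi^2)\ge\beta\,\mathbb E(y')^2.$$

The map $u\mapsto u-\beta u^2$ is increasing on $(-\infty,3H]$. So $\mathbb E[y-\beta y^2]\ge0$ at every step of the run. Definition 1 then rules out the alarm, and this contradiction proves (6).

**Step 3: summing over epochs.** Let
$$\lambda^\circ=\max_j\big(J_{H_j}^\star-3\varepsilon_j-38\beta_jH_j\big).$$
We must bound $\sum_t(\lambda^\circ-r_t)$, and may assume $\lambda^\circ>0$.

Inequality (6) holds trivially for a skipped learner. So an epoch that exhausts the list has $U-\alpha\ge\lambda^\circ>0$. It follows that $u:=U-\lambda^\circ$ stays in $[0,1]$, and that $\alpha$ remains a power of two that is at most $1$.

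By (5), every prefix of an epoch satisfies $\sum_t(U-\alpha-r_t)\le B$. An epoch of length $n$ therefore contributes at most $B+(\alpha-u)n$. Consider the potential
$$\Psi=\log_2\alpha-7\log_2(u+\alpha).$$

- If the list is exhausted, then $u\ge\alpha$ and the contribution is at most $B$. The update preserves $u+\alpha$, so $\Psi$ increases by $1$.
- If the epoch is cut off after $B/\alpha$ steps, its contribution is at most $B(2-x)$, where $x=u/\alpha$. The potential changes by
$$-1+7\log_2\Big(1+\frac1{2x+1}\Big)\ge-1+\frac7{2x+1}\ge2-x.$$
Here we used $\log_2(1+z)\ge z$ on $[0,1]$, and $(3-x)(2x+1)\le7$.
- A final incomplete epoch contributes at most $2B$.

Initially $\Psi\ge-7$. The step $\alpha$ is halved only after an epoch of $B/\alpha\le T$ steps, so always $\alpha\ge1/(2T)$ and $\Psi\le6\log_2(2T)$. The total is at most $B(6\log_2(2T)+9)\le15B\log_2(2T)$. ∎

## D Analysis of the base learners

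### D.1 Analysis for structured actions (Corollary 2)

We use exponential weights with an optimistic bias (Bartlett et al., 2008; Zimmert and Lattimore, 2022). We include the proof to cover noisy payoffs and changing features.

**Step 1: the learner.** Payoffs lie in $[0,1]$. In each round, the mean payoff $\bar y(\pi)$ of $\pi\in\Pi_0$ is linear in a known vector $\phi(\pi)\in\mathbb R^d$. Put $\Lambda=\log(2|\Pi_0|T^2/\delta)$ and $\eta=\sqrt{\Lambda/(5dn)}$. We show that $R_0(n)=9\sqrt{dn\Lambda}$ is valid. This is trivial if $\eta>1/(4d)$, so assume otherwise.

There is a distribution $\mu$ on $\Pi_0$ with $\phi(\pi)^\top(\mathbb E_\mu\phi\phi^\top)^{-1}\phi(\pi)\le d$ for all $\pi$, where inverses are taken on the span of the features (Kiefer and Wolfowitz, 1960). Given weights $p$, play $\pi'\sim q=(1-2\eta d)p+2\eta d\mu$. With $\Sigma=\mathbb E_q\phi\phi^\top$, set
$$\hat y(\pi)=\phi(\pi)^\top\Sigma^{-1}\phi(\pi')\,y,\qquad v(\pi)=\phi(\pi)^\top\Sigma^{-1}\phi(\pi),\qquad\tilde y=\hat y+\eta v.$$
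The weights are $p_i(\pi)\propto\exp(\eta\sum_{k<i}\tilde y_k(\pi))$. Conditionally on the past,
$$\mathbb E\hat y=\bar y,\qquad\mathbb E\hat y^2\le v,\qquad\eta|\hat y|\le\tfrac12,\qquad\eta v\le\tfrac12,\qquad\langle p,v\rangle\le2d.$$

**Step 2: two supermartingales.** First, $\mathbb E\exp(\eta(\bar y(\pi)-\tilde y(\pi)))\le1$ for each $\pi$. Second, $\eta|\tilde y-y|\le1$, and
$$\mathbb E\langle p,\tilde y-y\rangle\le4\eta d,\qquad\mathbb E\langle p,(\tilde y-y)^2\rangle\le2\langle p,v\rangle+2\le6d.$$
Hence $\sum_\pi\exp(\eta\sum_{i\le k}(\tilde y_i(\pi)-y_i)-10\eta^2dk)$ is a supermartingale in $k$. By Ville's inequality, with probability at least $1-\delta/T^2$, for all $\pi$ and $k\le n$,
$$\sum_{i\le k}\bar y_i(\pi)-\frac\Lambda\eta\le\sum_{i\le k}\tilde y_i(\pi)\le\sum_{i\le k}y_i+10\eta dn+\frac\Lambda\eta.$$
This gives the claimed $R_0(n)$, and by linearity it also covers mixtures.

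**Step 3: the three models.** Part (i) now follows from Corollary 1.

For (ii), use $\phi(a)=(1,a)$ and the norm with unit ball $\mathrm{conv}(\pm\phi(\mathcal A))$. Mean payoffs are 1-Lipschitz in this norm. A $1/n$-net has at most $(3n)^{d+1}$ points and adds at most $1$ to the regret.

For (iii), rescaled mean payoffs are 1-Lipschitz. Use a grid of $k^d$ actions with indicator features, where $k=\lfloor n^{1/(d+2)}\rfloor$. Then $R_0(n)=\widetilde O(\sqrt{k^dn}+n/k)=\widetilde O(n^{(d+1)/(d+2)})$. ∎

### D.2 Analysis for finitely many actions (Theorem 2)

We first show that (3) satisfies Definition 1 with the parameters (4). Note that $|z_i|\le1/4$.

**Step 1: mirror descent.** Let $e_i(a)=p_i(a)(\rho_i(a)-\rho_{i-1}(a))$. This equals $1-\rho_{i-1}(a)/\rho_i(a)\in[0,1]$, so
$$\sum_{i\le n}e_i(a)\le1+\log\rho_n(a).$$
We have $p_i(a)g_i(a)=z_i\mathbf 1\{a_i=a\}+3\iota e_i(a)$. Thus $u_a:=\eta p_i(a)g_i(a)$ satisfies $|u_a|\le1/2$. Since $\nu_i\le\max_a\eta g_i(a)$, the largest inverse probability at most doubles in each round. Hence $\rho_n(a)\le2^{T+A}$.

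Let $\mathsf D(p,p')=\sum_a\big(\frac{p(a)}{p'(a)}-1-\log\frac{p(a)}{p'(a)}\big)$. For any positive distribution $\tilde\pi$, update (3) gives
$$\eta\langle\tilde\pi-p_{i+1},g_i\rangle=\mathsf D(\tilde\pi,p_i)-\mathsf D(\tilde\pi,p_{i+1})-\mathsf D(p_{i+1},p_i).$$
Maximizing over each coordinate separately gives
$$\eta\langle p_{i+1}-p_i,g_i\rangle-\mathsf D(p_{i+1},p_i)\le\sum_a\big(-u_a-\log(1-u_a)\big)\le\sum_au_a^2.$$
Moreover,
$$\frac1\eta\sum_au_a^2\le z_i^2+2\iota\sum_ae_i(a),\qquad\langle p_i,g_i\rangle=z_i+3\iota\sum_ae_i(a).$$
For $\pi\in\Delta(\mathcal A)$, take $\tilde\pi=(1-1/T)\pi+1/(AT)$, so that $\mathsf D(\tilde\pi,p_1)\le A\log T$. Summing over rounds,
$$\sum_{i\le n}\langle\tilde\pi,g_i\rangle\le\sum_{i\le n}(z_i+z_i^2)+5\iota\sum_a(1+\log\rho_n(a))+12\iota A\log T.\tag{7}$$

**Step 2: concentration.** Let $\hat z_i(a)$ be the first term of $g_i(a)$. Fix $a$ and $k\in\{0,\dots,T+A\}$. In any round with $1/p_i(a)\le2^k$, conditionally on the past,
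$$\mathbb E\exp(-2^{-k}\hat z_i(a))\le1-2^{-k}\,\mathbb E_{i,a}[z-z^2].$$
Apply Ville's inequality over these rounds, and take a union bound over $(a,k)$. Then choose $k$ with $\rho_n(a)\le2^k<2\rho_n(a)$. With probability at least $1-\delta/T$, for all $a$ and $n\le T$,
$$\sum_{i\le n}\mathbb E_{i,a}[z-z^2]\le\sum_{i\le n}\hat z_i(a)+2\iota\rho_n(a)=\sum_{i\le n}g_i(a)-\iota\rho_n(a).$$
The left side of (7) is therefore at least
$$\sum_{i\le n}\mathbb E_{i,\pi}[z-z^2]-1+\frac\iota{AT}\sum_a\rho_n(a).$$
Since $5(1+\log\rho)\le5\log(5AT)+\rho/(AT)$, we obtain for all $\pi$ and $n\le T$
$$\sum_{i\le n}\mathbb E_{i,\pi}[z-z^2]\le\sum_{i\le n}(z_i+z_i^2)+18A\iota\log(5AT).$$
Dividing by $\beta=1/L$ verifies Definition 1.

**Step 3: applying the reduction.** If $H>L/32$, then $\mathrm{Reg}_H(T)\le T\le32HT/L$. Otherwise some $H_j$ lies in $[H,2H]$. Every learner has $G=\lceil2L\rceil$, so
$$B=\widetilde O(SAL\min\{S,L\})=\widetilde O(R).$$
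Theorem 1 gives $\mathrm{Reg}_H(T)\le\mathrm{Reg}_{H_j}(T)\le82HT/L+\widetilde O(R)$. Substituting the definition of $L$ completes the proof. ∎

## E Analysis of the lower bound (Theorem 3)

The opponent makes the learner search the same leaves of a tree many times, while a single certificate stays valid. The reward gadget follows Jaksch et al. (2010), and the bound for one search follows Auer et al. (2002).

**Step 1: parameters.** Let $n=2^\ell$ be the largest power of two with $n(\ell+4)\le S$. Then $n\ge32$ and $n=\Omega(S/\log S)$. Put $M=H/2$ and $Q=n(A-1)M\le R$, and set
$$K=\Big\lfloor\min\Big\{\frac n2,\,32\sqrt{\frac{MR}Q},\,\frac{128R}Q\Big\}\Big\rfloor\ge16,\qquad\epsilon=\frac{KQ}{2048R},\qquad m=\Big\lfloor\frac Q{32\epsilon^2}\Big\rfloor,$$
$$\lambda=\frac{1+\epsilon}{\ell+2+\epsilon},\qquad\kappa=(1-\lambda)\epsilon,\qquad\theta=\frac\kappa{8(\ell+4)}.$$
We have $\epsilon\le1/16$, $\kappa\in[\epsilon/2,\epsilon]$, $m\ge Q/(64\epsilon^2)$ and $Q\ge64M$. These imply
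$$\kappa(K+1)\le M,\qquad m\ge\ell+1+M,\qquad8M\le\kappa m\le4R,\qquad\kappa mK\ge16R.\tag{8}$$

**Step 2: the environment.** Take a complete binary tree with $n$ leaves. One action is *safe*, and the others are *ordinary*. Draw distinct leaves $z_1,\dots,z_{K+1}$ uniformly at random. Draw ordinary actions $a^\star_1,\dots,a^\star_{K+1}$ independently and uniformly.

The states are $g_1,\dots,g_{K+1}$ and the pairs $(w,i)$, where $w$ is a node and $i$ ranges from $0$ to the number of leaves in its subtree. There are at most $n(\ell+4)\le S$ states.

Play proceeds in phases $1,\dots,K+1$ and starts at the root. In phase $k$, node $w$ appears as the state $(w,i)$, where $i$ is the number of the leaves $z_1,\dots,z_{k-1}$ in its subtree.

The safe action pays $\lambda-\theta\in[0,1]$ and leaves the state unchanged. Ordinary actions behave as follows.

- At an internal node the reward is $0$. One ordinary action moves to the left child, and the others move to the right child.
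- At a leaf the reward is $0$, and we call the action a *pull*. A *regular* pull leads to $g_k$ with probability $1/M$, and otherwise to the root. For the special pair $(z_k,a_k^\star)$, this probability is $(1+\epsilon)/M$.
- At $g_k$ the reward is $1$. The next state is the root with probability $1/M$, and otherwise $g_k$.

In phase $k\le K$, the first $m$ pulls are regular. The next pull is a *closing* pull, which leads to $g_{k+1}$ and starts phase $k+1$. In phase $K+1$, all pulls are regular.

**Step 3: a certificate for all phases.** Let $h_0=j\lambda$ at depth $j$, and $h_0(g_k)=(1-\lambda)M$. Then $0\le h_0\le M$, and $h_0$ vanishes at the root. Define
$$d_t=\lambda+h_0(s_t)-\mathbb E_{t,a_t}[r+h_0(s')].$$
Using $(\ell+1)\lambda=(1+\epsilon)(1-\lambda)$, we find:

- $d_t=\theta$ for the safe action;
- $d_t=\kappa$ for a regular pull of a non-special pair;
- $-M\le d_t\le-\kappa$ for a closing pull;
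- $d_t=0$ in all other cases.

Give $g_k$ rank $k$. Give $(w,i)$ as its rank the $(i+1)$-th smallest index $j$ such that $z_j$ is in the subtree of $w$, or $K+2$ if there is none. Thus in phase $k$, the rank of a node is the least $j\ge k$ with $z_j$ in its subtree, or $K+2$ if there is none. The root has rank $k$.

Let $h=h_0-\kappa\cdot\mathrm{rank}$. By (8), $\|h\|_{\mathsf{sp}}\le2M=H$. At a tree state of rank $j\le K+1$, let the rule move toward $z_j$, and play $a_j^\star$ at that leaf. Elsewhere let it play any ordinary action.

Condition (1) asks that $d_t$ under this rule be at most $\kappa$ times the expected decrease in rank. There are three cases.

- Tree moves, moves from $g_k$ and regular pulls of the special pair preserve the rank, and have $d_t=0$.
- A regular pull at any other leaf lowers the rank by at least one, and has $d_t=\kappa$.
- A closing pull raises the rank by at most one, and has $d_t\le-\kappa$.

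So $J_H^\star\ge\lambda$ on every trajectory.

**Step 4: each phase requires a new search.** Fix $k\le K$. Condition on the earlier special pairs and on the history at the start of phase $k$. Then $(z_k,a_k^\star)$ is uniform over $W\ge n(A-1)/2\ge32$ pairs, and the state labels used in this phase do not depend on it.

Let $\mathbb P_\omega$ be the law of the phase, truncated at time $T$, when the special pair is $\omega$. Let $\mathbb P_0$ be the law when no pair is special. Let $N_\omega$ count the regular pulls of $\omega$, so that $\sum_\omega N_\omega\le m$.

The Bernoulli divergence satisfies $\mathrm{kl}(1/M,(1+\epsilon)/M)\le2\epsilon^2/M$. By the chain rule and Pinsker's inequality,
$$\mathbb E_\omega N_\omega\le\mathbb E_0N_\omega+m\sqrt{\epsilon^2\,\mathbb E_0N_\omega/M}.$$
Average over $\omega$ and apply Jensen's inequality. The expected number of special pulls in the phase is at most
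$$\frac mW+m\sqrt{\frac{\epsilon^2m}{MW}}\le\frac m{32}+\frac m4\le\frac m2.$$
Also, by (8), the expected number of ordinary actions in the phase is at most
$$(m+1)(\ell+1)+2m+M\le m(\ell+4).$$

**Step 5: the cost of reaching the last phase.** From now on, expectations include the random special pairs. Let $p_1=1$, and let $p_{k+1}$ be the probability that phase $k$ closes by time $T$. Let $\sigma$ be the minimum of $T$ and the closing time of phase $K$, and put
$$Z=\mathbb E\sum_{t\le\sigma}(d_t-\theta).$$
By Step 4 and (8), phase $k$ contributes to $Z$ at least
$$\kappa\Big(mp_{k+1}-\frac m2p_k\Big)-\theta m(\ell+4)p_k-Mp_k\ge\kappa m\Big(p_{k+1}-\frac34p_k\Big).$$
The sequence $p_k$ is nonincreasing, so summing over $k\le K$ gives
$$Z\ge\frac{\kappa m}4\big(Kp_{K+1}-3\big).\tag{9}$$

Consider a second environment that agrees with the first up to time $\sigma$. Afterwards, every action pays $\lambda-\theta$ and leaves the state unchanged. There, the safe action and the zero vector certify $\lambda-\theta$. The hypothesis on the algorithm and telescoping of $h_0$ give
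$$R\ge\mathbb E\sum_{t\le\sigma}(\lambda-\theta-r_t)=Z+\mathbb Eh_0(s_{\sigma+1})\ge Z.$$
By (8) and (9), $p_{K+1}\le1/4+3/K\le1/2$. Hence $\mathbb E\sigma\ge T/2$.

In the first environment, $d_t\ge0$ after time $\sigma$. Using (8) and (9) again,
$$\mathbb E\,\mathrm{Reg}_H(T)\ge\mathbb E\sum_{t\le T}d_t\ge Z+\theta\,\mathbb E\sigma\ge\frac{\theta T}2-4R.$$
Some realization of the special pairs attains this bound. Finally, $\theta=\Omega(\epsilon/\log S)$, and
$$\epsilon=\Omega\Big(\min\Big\{\frac{nQ}R,\sqrt{\frac{MQ}R},1\Big\}\Big)=\Omega\Big(\frac1{\log^2S}\min\Big\{\frac{S^2AH}R,\,H\sqrt{\frac{SA}R},\,1\Big\}\Big).$$
This proves the theorem. ∎
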